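# An Ellipsoid-Stabilized Bundle Method with Optimal Additive Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the first-order oracle complexity, in high dimension, of minimizing the sum of an $L$-smooth convex function and a convex piecewise linear function when only the sum can be queried. Suppose that the slopes of the second function have diameter $D$ and affine dimension $m$, and that a minimizer lies within distance $R$ of the starting point. Then the complexity is
$$\Theta\Big(1+\sqrt{LR^2/\epsilon}+m\log\big(1+D^2R^2/(m\epsilon^2)\big)\Big).$$
The costs of the two summands therefore add. The number of pieces, the pyramidal width and the ambient dimension do not enter the upper bound. It is attained by a deterministic bundle method that knows neither the decomposition nor $L$, $D$ or $m$. The result follows from a spectral bound that applies to general convex functions. For support vector machines with bounded data, the same bound gives a dimension-free $\mathcal O(\epsilon^{-1})$ complexity from black-box subgradients.

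**Key words.** bundle method, oracle complexity, composite optimization, inscribed ellipsoid, acceleration

**MSC codes.** 90C25, 90C30, 90C60

## 1. Introduction

### 1.1. Problem statement

We consider the problem
$$\min_{x\in\mathbb R^n}\ h(x):=g(x)+f(x),\tag{1.1}$$
where $g$ is convex and $L$-smooth and
$$f(x)=\max_{(v,b)\in\mathcal V}\{v^\top x+b\}\tag{1.2}$$
for a finite set $\mathcal V$. We are given $x_0$ and $R$ such that $\|x^*-x_0\|\le R$ for some minimizer $x^*$. The goal is an $\epsilon$-optimal point, that is, a point with $h(x)-h(x^*)\le\epsilon$.

The usual analysis of a bundle method multiplies the number of serious steps by the length of a sequence of null steps. Fersztand and Sun [1] argued that this product is pessimistic for (1.1), since cuts collected at one center remain useful at later ones. They give a bound of order $\epsilon^{-8/9}$, up to a logarithm, for their method MPB-FA. That method keeps $g$ exactly in every subproblem, and its constants depend on the pyramidal width of $\mathcal V$, which can be arbitrarily small. They close by asking for improved bounds for the classical proximal bundle method (PBM), which sees only values and subgradients of $h$.

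This raises two questions. Can the cost of nonsmoothness be paid once for the entire run? Can this be done with the classical oracle? We answer both affirmatively.

**Theorem 1.1.** *Let $g$ be convex and $L$-smooth. Let $f:\mathbb R^n\to\mathbb R$ be convex, and suppose that all differences of subgradients of $f$ have norm at most $D$ and lie in one subspace of dimension $m\ge1$. Define*
$$\mathcal C:=1+\sqrt{\frac{LR^2}{\epsilon}}+m\ln\Big(1+\frac{D^2R^2}{m\epsilon^2}\Big).$$

1. *There is a deterministic method that, given only $x_0$, $R$, $\epsilon$ and a first-order oracle for $h$, queries an $\epsilon$-optimal point within $\mathcal O(\mathcal C)$ calls.*
2. *If $n\ge\max\{m,\,1+\sqrt{LR^2/\epsilon}\}$, every deterministic first-order method needs $\Omega(\mathcal C)$ calls on some such instance with $f$ of the form (1.2).*

*The implied constants are absolute.*

The lower bound combines two classical constructions. The new result is the upper bound.

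### 1.2. Related work

**Bundle methods.** Kiwiel [3] proved an $\mathcal O(\epsilon^{-3})$ bound for PBM, and Díaz and Grimmer [4] obtained $\mathcal O(\epsilon^{-2})$ with a suitable proximal parameter. Level methods [5] can be accelerated on smooth functions [6]. Acceleration in the composite setting of [1] is studied in [2]. For a smooth function plus a Lipschitz function, Lan [7] obtained $\mathcal O(\sqrt{LR^2/\epsilon}+D^2R^2/\epsilon^2)$, which is the limit of $\mathcal C$ as $m\to\infty$.

**Unknown piecewise smooth structure.** The closest global black-box results are those of Lin and Zhang [8, 9]. For functions with $k$ smooth pieces and quadratic growth modulus $\mu$, they obtain $\mathcal O(k(1+\sqrt{L/\mu})\log\epsilon^{-1})$ calls. Their class is larger than (1.1)–(1.2). On that problem, however, $k$ is the number of linear pieces, which cannot be bounded in terms of $m$. Davis and Jiang [10] prove nearly linear local convergence under regularity conditions at the minimizer.

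**Cutting planes and acceleration.** Cutting-plane methods need $\mathcal O(n\log\epsilon^{-1})$ calls [11, 12]. When a low-dimensional block of variables is known, a cutting-plane method and an accelerated method can be nested, which multiplies their costs [13]. Bubeck and Lee [14] combine volumetric centers with gradient methods. The recent preprint [15] uses a regularized log-determinant potential to obtain optimal bounds across ambient dimensions. We know of no earlier additive bound for an unknown nonsmooth subspace.

**Origins of the techniques.** Our subproblem regularizes the method of inscribed ellipsoids [12]. Its Gaussian relative entropy objective and its conic constraints also occur in confidence-weighted learning [16]. The coupling of two sequences is standard in acceleration [17]. Changing the metric along differences of subgradients goes back to Shor [18], and we count these changes with the trace and determinant potential of Byrd and Nocedal [19]. Giving each cut a private coordinate is a device from the analysis of the perceptron [20].

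### 1.3. Contributions

1. We introduce the Ellipsoid-Stabilized Bundle method (ESB). We bound its complexity by the spectrum of any matrix that controls the variation of the subgradients of $h$ (Theorem 3.2). The method does not know this matrix.
2. We deduce Theorem 1.1, which gives the complexity of (1.1) up to an absolute constant (Sections 4.1 and 5.1). In particular, separate first-order oracles for $f$ and $g$ cannot improve the worst-case order of the total number of calls.
3. We treat nonsmooth terms of full rank. For empirical risks with Lipschitz losses and bounded data, ESB needs $\mathcal O(\epsilon^{-1})$ calls, and $\mathcal O((\mu\epsilon)^{-1/2})$ calls under quadratic growth (Sections 4.2 and 4.3). The corresponding bounds for standard bundle methods are $\mathcal O(\epsilon^{-2})$ and $\mathcal O((\mu\epsilon)^{-1})$ [4, 21].

### 1.4. Notation and background

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $\|\cdot\|_F$ for the Frobenius norm. For $H\succ0$ we put $\|u\|_H^2=u^\top Hu$. We set $h^*=h(x^*)$ and $\ln_+t=\ln\max\{1,t\}$.

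An oracle call at $y$ returns $h(y)$ and an arbitrary element of $\partial h(y)$. Complexity is the number of such calls. The output of a method is one of its query points.

We use the standard inequality [22, Theorem 2.1.5]
$$\|\nabla g(x)-\nabla g(y)\|^2\le L\langle\nabla g(x)-\nabla g(y),x-y\rangle.\tag{1.3}$$

## 2. Progress of the regularized inscribed ellipsoid

This section defines the center used by ESB. It then shows that every cut through this center raises a potential by an amount independent of the dimension.

For an ellipsoid $E=w+B\mathbb B\subset\mathbb R^{\bar n}$ with $B$ invertible, define
$$\Phi(E):=\|w\|^2+\|B\|_F^2-\bar n-2\ln|\det B|.\tag{2.1}$$
This depends only on $w$ and $BB^\top$, and hence only on $E$. We have $\Phi\ge0$, with equality for $E=\mathbb B$.

Let $K=\{u:\langle a_i,u\rangle\le b_i,\ i\in\mathcal I\}$ be a polyhedron with nonempty interior, where each $a_i\neq0$. Minimizing $\Phi$ over the ellipsoids contained in $K$ is the convex program
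$$\min_{w,\ B\succ0}\ \Phi(w+B\mathbb B)\quad\text{subject to}\quad\langle a_i,w\rangle+\|Ba_i\|\le b_i,\ \ i\in\mathcal I.\tag{2.2}$$
Its objective is strictly convex and has compact sublevel sets, so it has a unique solution $(w,B)$. We call $w$ the *center* of $K$ and denote the optimal value by $\Phi^*(K)$.

**Lemma 2.1.** *Let $w$ be the center of $K$. Every ellipsoid $E'\subset K$ with $\Phi(E')<\Phi^*(K)+1/16$ contains $w$ in its interior.*

*Proof.* Let $(w,B)$ solve (2.2), and put $Q=B^2$. Every ellipsoid can be written as $E'=w+B(c+S\mathbb B)$ with $S$ symmetric positive definite. In these variables,
$$\Phi(E')-\Phi^*(K)=2\langle Bw,c\rangle+c^\top Qc+\operatorname{tr}\big(Q(S^2-I)\big)-2\ln\det S.\tag{2.3}$$
The constraints become $\langle u_i,c\rangle+\|Su_i\|\le\beta_i$, where $u_i=Ba_i/\|Ba_i\|$ and $\beta_i\ge1$.

This convex program satisfies Slater's condition and is solved by $(c,S)=(0,I)$. Hence there are multipliers $\nu_i\ge0$, vanishing unless $\beta_i=1$, such that
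$$Bw=-\sum_i\nu_iu_i,\qquad Q+\sum_i\nu_iu_iu_i^\top=I.\tag{2.4}$$
All sums below run over the indices with $\beta_i=1$.

Now let $E'$ be as in the statement. Put $X=S-I$ and $\zeta_i=-\langle u_i,c\rangle-u_i^\top Xu_i$. Since $u_i^\top Su_i\le\|Su_i\|$, feasibility gives $\zeta_i\ge0$. Substituting (2.4) into (2.3) yields
$$c^\top Qc+\operatorname{tr}(QX^2)+2\big(\operatorname{tr}X-\ln\det(I+X)\big)+2\sum_i\nu_i\zeta_i<\frac1{16}.\tag{2.5}$$
Each of the four terms is nonnegative.

We first bound $X$. For $t>-1$ we have $2(t-\ln(1+t))\ge t^2/(1+|t|)$. Summing over the eigenvalues of $X$ gives $\|X\|_F^2/(1+\|X\|_F)<1/16$. Therefore $\|X\|_F<1/3$.

We next bound $c$. By (2.4),
$$\|c\|^2=c^\top Qc+\sum_i\nu_i\langle u_i,c\rangle^2=c^\top Qc-\sum_i\nu_i\langle u_i,c\rangle\zeta_i-\sum_i\nu_i\langle u_i,c\rangle\,u_i^\top Xu_i.$$
Equation (2.4) also gives $Q\preceq I$ and $\sum_i\nu_iu_iu_i^\top\preceq I$. Thus $c^\top Qc\le\|c\|\sqrt{c^\top Qc}$. By Cauchy–Schwarz, the last sum has absolute value at most
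$$\Big(\sum_i\nu_i\langle u_i,c\rangle^2\Big)^{1/2}\Big(\sum_i\nu_i\|Xu_i\|^2\Big)^{1/2}\le\|c\|\,\|X\|_F.$$
Using $|\langle u_i,c\rangle|\le\|c\|$ in the remaining sum, and then (2.5), we obtain
$$\|c\|\le\sqrt{c^\top Qc}+\sum_i\nu_i\zeta_i+\|X\|_F<\frac14+\frac1{32}+\frac13<\frac23.$$
Since $S\succ\frac23I$, we have $\|S^{-1}c\|<1$. So $0$ is interior to $c+S\mathbb B$, and $w$ is interior to $E'$. ∎

**Corollary 2.2.** *Let $K_0=\mathbb R^{\bar n}$ and $K_j=K_{j-1}\cap\{u:\langle a_j,u-w_j\rangle\le0\}$ for $j=1,\dots,J$, where $a_j\ne0$ and $w_j$ is the center of $K_{j-1}$. Then $J\le16\,\Phi(E)$ for every ellipsoid $E\subset K_J$.*

*Proof.* No ellipsoid in $K_j$ has $w_j$ in its interior. Lemma 2.1 therefore gives $\Phi^*(K_j)\ge\Phi^*(K_{j-1})+1/16$, and $\Phi^*(K_0)=0$. ∎

## 3. The Ellipsoid-Stabilized Bundle method

In this section $h:\mathbb R^n\to\mathbb R$ is any convex function with a minimizer $x^*$ satisfying $\|x^*-x_0\|\le R$. Its structure enters only through the following property.

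**Definition 3.1.** Let $A\succeq0$ and $\sigma\ge0$. The function $h$ is *$(A,\sigma)$-regular* if
$$2\langle s-s',u\rangle\le u^\top Au+\langle s-s',x-x'\rangle+\sigma\tag{3.1}$$
for all $x,x',u\in\mathbb R^n$, all $s\in\partial h(x)$ and all $s'\in\partial h(x')$.

The method maintains an incumbent $x$, a stepsize $\tau$, a metric $H$ and a polyhedron $K$ defined by the bundle. Its only tuning parameter is a power of two, $N$. We set
$$\eta=\frac\epsilon{10},\qquad r=\frac R{\sqrt N},\qquad\lambda=\frac{N^2\eta}{R^2},\qquad\sigma=\frac\eta N,\qquad T=20000N.\tag{3.2}$$
The polyhedron lies in $\mathbb R^n\times\mathbb R^T$, which provides one private coordinate for each iteration. Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$.

---

**Algorithm 3.1** (ESB)

**Require:** $x_0$, $R$, $\epsilon$, $N$.

Set $x=x_0$, $\tau=1$, $H=\lambda I$ and $K=\mathbb R^{n+T}$.

**For** $k=1,\dots,T$:

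1. Let $w$ be the center of $K$. Set $z=x_0+r(w_1,\dots,w_n)$, $\ y=x+\tau(z-x)$ and $\Delta=\tau N\eta$. Query $y$ to obtain $s\in\partial h(y)$.
2. **If** $h(y)\le h(x)-\tau\Delta$ (*serious step*), set $x\leftarrow y$ and $\tau\leftarrow\min\{2\tau,1\}$.
3. **Otherwise** (*null step*), set $d=-H^{-1}s$ and $q=s^\top H^{-1}s$. Query $y+d$ to obtain $s'\in\partial h(y+d)$.
   - **If** $h(y+d)\le h(y)-q/2+\sigma$ (*cut step*), set $\omega=\Delta+\sqrt{N\eta q}$, $\ a=(rs,-\omega e_k)$ and $K\leftarrow K\cap\{u:\langle a,u-w\rangle\le0\}$.
   - **Otherwise** (*metric step*), set $p=s'-s$ and $H\leftarrow H+2pp^\top/\langle p,d\rangle$.

   In both cases, replace $x$ by the better of $x$ and $y+d$, and set $\tau\leftarrow\max\{\tau/2,1/N\}$.

**Return** $x$.

---

The private coordinates make the normals $a$ linearly independent, so $K$ always has nonempty interior. Inequality (3.4) below shows that $\langle p,d\rangle>0$ in a metric step. The first query is $x_0$, so $h(x)$ is always known. The value $h(x)$ never increases, and $H$ never decreases in the semidefinite order.

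### 3.1. Comparison with MPB-FA and PBM

ESB uses the same oracle as PBM. Like MPB-FA, it has a serious step test tied to the absolute accuracy $\epsilon$, and it keeps its cuts after serious steps.

The main difference is the stabilization. If we fixed $B=I$, then (2.2) would be a Euclidean projection, as in a level method. Letting $B$ vary allows the ellipsoid to become thin in a few directions at only logarithmic cost.

The subproblem is thus a determinant maximization problem rather than a quadratic program. By symmetry and uniqueness, $w$ lies in the span of the normals and $B$ is the identity on its orthogonal complement. The subproblem can therefore be solved in a space whose dimension is the number of cuts.

### 3.2. Convergence rate analysis

**Theorem 3.2.** *With the parameters (3.2), suppose that $h$ is $(A,\sigma)$-regular. Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A$, and suppose that*
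$$\Gamma:=\sum_{i=1}^n\ln_+\frac{8\alpha_i}{\lambda}\le N.\tag{3.3}$$
*Then Algorithm 3.1 returns an $\epsilon$-optimal point after at most $40000N$ oracle calls.*

#### 3.2.1. Key ideas of the analysis

We count each kind of step over the whole run. Serious steps are charged to null steps. Each metric step doubles $\det H$, and regularity allows only $\mathcal O(\Gamma)$ such steps.

To count cut steps, we exhibit an ellipsoid that satisfies all the cuts and apply Corollary 2.2. This ellipsoid is centered at $x^*$ in the original variables and is shaped by the final metric. A cut that is deep enough leaves room for it. Any other cut can be accommodated through its private coordinate at constant cost. The main point is that there are only $\mathcal O(N)$ such shallow cuts.

#### 3.2.2. Number of serious steps

**Lemma 3.3.** *The number of serious steps is at most twice the number of null steps.*

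*Proof.* The stepsize is a power of two that starts at $1$ and never exceeds $1$. A serious step with $\tau<1$ doubles it, and a null step at most halves it. So there are no more serious steps with $\tau<1$ than null steps.

A serious step with $\tau=1$ sets $x=z$ and leaves $K$ unchanged. The next iteration then has $y=x$ and is null. The first iteration is null for the same reason. So there are also no more serious steps with $\tau=1$ than null steps. ∎

#### 3.2.3. Number of metric steps

**Lemma 3.4.** *There are at most $6\Gamma$ metric steps, and the final metric $\bar H$ satisfies $\ln\det(\bar H/\lambda)\le4\Gamma$.*

*Proof.* In a metric step we have $q>0$, since $q=0$ would give $d=0$ and hence a cut step. Convexity gives $\langle s',d\rangle\ge h(y+d)-h(y)>-q/2+\sigma$. As $\langle s,d\rangle=-q$, we obtain
$$\langle p,d\rangle>q/2+\sigma.\tag{3.4}$$
Since $\|d\|_H^2=q$, Cauchy–Schwarz gives $\langle p,d\rangle^2\le q\|p\|_{H^{-1}}^2$. The update therefore multiplies $\det H$ by
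$$1+\frac{2\|p\|^2_{H^{-1}}}{\langle p,d\rangle}\ge1+\frac{2\langle p,d\rangle}q>2.$$

Let $G$ have the eigenvectors of $A$ and the eigenvalues $\max\{\lambda,8\alpha_i\}$. Then $G\succeq\lambda I$, $G\succeq8A$ and $\ln\det(G/\lambda)=\Gamma$. Apply (3.1) at the points $y+d$ and $y$ with $u=8G^{-1}p$. Together with (3.4), this gives
$$8\|p\|^2_{G^{-1}}\le2\langle p,u\rangle-u^\top Au\le\langle p,d\rangle+\sigma\le2\langle p,d\rangle.$$
Hence the update increases $\operatorname{tr}(G^{-1}H)$ by at most $1/2$. Initially this trace is at most $n$.

Let $U$ be the number of metric steps. Applying $\ln t\le t-1$ to the eigenvalues of $G^{-1}\bar H$ gives
$$U\ln2\le\ln\det(\bar H/\lambda)\le\Gamma+\operatorname{tr}(G^{-1}\bar H)-n\le\Gamma+U/2.$$
Since $\ln2-1/2>1/6$, we get $U\le6\Gamma$. The same chain then gives the second claim. ∎

#### 3.2.4. A sufficient condition for a deep cut

For a given iteration, let $\delta$ and $\delta^+$ be the values of $h(x)-h^*$ at its start and at its end. We call a cut step *deep* if $\langle s,z-x^*\rangle\ge2\omega$, and *shallow* otherwise.

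**Lemma 3.5.** *Every cut step satisfies $\langle s,z-x^*\rangle\ge-\omega$. A cut step is deep if*
$$\delta\ge10\Delta\qquad\text{and}\qquad\delta^2\ge32N\eta(\delta-\delta^+).\tag{3.5}$$

*Proof.* Let $x$ be the incumbent at the start of the iteration. Put $\theta=h(y)-h(x)+\tau\Delta$. This is positive because the step is null.

We have $z-y=\frac{1-\tau}\tau(y-x)$. Two applications of the subgradient inequality at $y$ give
$$\langle s,z-x^*\rangle\ge\frac{1-\tau}\tau\big(h(y)-h(x)\big)+h(y)-h^*=\delta-\Delta+\frac\theta\tau.\tag{3.6}$$
The first claim follows because $\Delta\le\omega$.

The new incumbent is at least as good as $y+d$. Moreover, $\sigma\le\tau\Delta$ because $\tau\ge1/N$. The test for a cut step therefore implies
$$\frac q2\le h(y)-h(y+d)+\sigma\le\theta-\tau\Delta+\delta-\delta^++\sigma\le\theta+\delta-\delta^+.$$
Also $2\sqrt{2N\eta\theta}=2\sqrt{2\Delta\cdot\theta/\tau}\le2\Delta+\theta/\tau$. Consequently,
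$$2\omega=2\Delta+2\sqrt{N\eta q}\le4\Delta+\frac\theta\tau+\sqrt{8N\eta(\delta-\delta^+)}.$$
Subtracting this from (3.6) yields
$$\langle s,z-x^*\rangle-2\omega\ge\delta-5\Delta-\sqrt{8N\eta(\delta-\delta^+)}.$$
Under (3.5), each of the two subtracted terms is at most $\delta/2$. ∎

#### 3.2.5. Bounding two types of shallow cuts

**Lemma 3.6.** *If the output is not $\epsilon$-optimal, there are at most $44N$ shallow cut steps.*

*Proof.* The gap is nonincreasing, so $\delta\ge\delta^+>10\eta$ in every iteration. By Lemma 3.5, a shallow cut violates one of the two conditions in (3.5).

*Type I: small gap, $\delta<10\tau N\eta$.* This forces $\tau>1/N$. Fix such a stepsize $\tau$, and suppose that $t\ge1$ cuts of this type use it.

Each of these cuts lowers the stepsize to $\tau/2$. Before $\tau$ is used again, a serious step with stepsize $\tau/2$ must occur, and it reduces the gap by at least $\tau^2N\eta/4$. At the first of the $t$ cuts, the gap is below $10\tau N\eta$. Hence $t-1<40/\tau$. Since $40/\tau$ is an integer, $t\le40/\tau$.

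Summing over $\tau=1,\frac12,\dots,\frac2N$ gives at most $40N$ cuts of Type I.

*Type II: large decrease, $\delta^2<32N\eta(\delta-\delta^+)$.* In such a step,
$$\frac1{\delta^+}-\frac1\delta\ge\frac{\delta-\delta^+}{\delta^2}>\frac1{32N\eta}.$$
The reciprocal of the gap is positive, nondecreasing and less than $1/(10\eta)$. So there are at most $4N$ cuts of Type II. ∎

#### 3.2.6. Proof of Theorem 3.2

Suppose that the output is not $\epsilon$-optimal. Define $\xi\in\mathbb R^T$ by $\xi_k=3$ if iteration $k$ is a shallow cut step, and $\xi_k=0$ otherwise. Let $E^*=w^*+B^*\mathbb B$, where
$$w^*=\Big(\frac{x^*-x_0}r,\ \xi\Big),\qquad B^*=\begin{pmatrix}(\lambda\bar H^{-1})^{1/2}&0\\0&I\end{pmatrix}.$$

We first check that $E^*$ satisfies every cut. Consider a cut step at iteration $k$, with center $w$ and normal $a$. The coordinate $w_{n+k}$ appears in no earlier constraint of (2.2), so it is zero. Thus
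$$\langle a,w-w^*\rangle=\langle s,z-x^*\rangle+\omega\xi_k\ge2\omega.$$
This holds by definition for a deep cut, and by Lemma 3.5 for a shallow one. Since $\bar H\succeq H$ and $r^2\lambda=N\eta$, we also have
$$\|B^*a\|^2=N\eta\,s^\top\bar H^{-1}s+\omega^2\le N\eta q+\omega^2\le2\omega^2.$$
Hence $\langle a,w^*-w\rangle+\|B^*a\|\le0$, as required.

We next bound $\Phi(E^*)$. Since $\bar H\succeq\lambda I$, we have $\|B^*\|_F^2\le n+T$. Lemmas 3.4 and 3.6 then give
$$\Phi(E^*)\le\frac{R^2}{r^2}+9\cdot44N+\ln\det(\bar H/\lambda)\le397N+4\Gamma.$$

By Corollary 2.2, there are at most $16(397N+4\Gamma)$ cut steps. With Lemma 3.4, there are at most $6352N+70\Gamma$ null steps. Lemma 3.3 and (3.3) now give
$$T\le3(6352N+70\Gamma)\le19266N.$$
This contradicts $T=20000N$. Each iteration makes at most two oracle calls, which completes the proof. ∎

## 4. Complexity bounds for composite problems

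We say that a matrix $C\succeq0$ *controls* a convex function $f:\mathbb R^n\to\mathbb R$ if $\langle v-v',u\rangle^2\le u^\top Cu$ for all $u$ and all subgradients $v,v'$ of $f$, taken at any two points.

**Lemma 4.1.** *Let $g$ be convex and $L$-smooth. Let $C$ control $f$ and have eigenvalues $c_1,\dots,c_n$. Then Algorithm 3.1, applied to $h=g+f$, returns an $\epsilon$-optimal point whenever*
$$N^2\ge\frac{160LR^2}\epsilon\qquad\text{and}\qquad\sum_{i=1}^n\ln_+\frac{1600\,c_iR^2}{N\epsilon^2}\le N.\tag{4.1}$$

*Proof.* Write a difference of subgradients of $h$ at $x$ and $x'$ as $p_g+p_f$, where $p_g=\nabla g(x)-\nabla g(x')$. Inequality (1.3) and the assumption on $C$ give
$$2\langle p_g,u\rangle\le L\|u\|^2+\langle p_g,x-x'\rangle,\qquad2\langle p_f,u\rangle\le\frac{u^\top Cu}\sigma+\sigma.$$
Monotonicity of $\partial f$ gives $\langle p_f,x-x'\rangle\ge0$. Hence $h$ is $(LI+C/\sigma,\sigma)$-regular.

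For this matrix, the first condition in (4.1) gives
$$\frac{8\alpha_i}\lambda\le\frac12+\frac{800\,c_iR^2}{N\epsilon^2}.$$
Since $\ln_+(\frac12+t)\le\ln_+(2t)$ for $t\ge0$, the second condition implies (3.3). ∎

### 4.1. Proof of the upper bound in Theorem 1.1

Let $\Pi$ be the orthogonal projection onto the $m$-dimensional subspace in the theorem. Then $D^2\Pi$ controls $f$. With $t=1600D^2R^2/\epsilon^2$, the second condition in (4.1) reads $m\ln_+(t/N)\le N$.

This condition holds whenever $N\ge2m\ln(1+t/m)$. Indeed, if $t\le m$, then $N\ge t$ and the left side vanishes. If $t>m$, then $N\ge m$ and the left side is at most $m\ln(t/m)\le N$.

Thus (4.1) holds for all $N\ge N_0$, where
$$N_0=\max\Big\{1,\ \sqrt{160LR^2/\epsilon},\ 2m\ln(1+t/m)\Big\}=\mathcal O(\mathcal C).$$
Run Algorithm 3.1 from $x_0$ with $N=1,2,4,\dots$. Some run with $N<2N_0$ succeeds. The runs up to and including that one use $\mathcal O(N_0)$ calls in total. ∎

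This doubling scheme needs no knowledge of $L$, $D$ or $m$, but it has no stopping test. If upper bounds on these parameters are known, one run suffices.

### 4.2. Nonsmooth terms of full rank

**Corollary 4.2.** *Let $g$ be convex and $L$-smooth, and let $C$ control $f$. The same doubling scheme queries an $\epsilon$-optimal point within*
$$\mathcal O\Big(1+\sqrt{LR^2/\epsilon}+R\sqrt{\operatorname{tr}C}/\epsilon\Big)$$
*oracle calls.*

*Proof.* Since $\ln_+t\le t$, the second condition in (4.1) holds for all $N\ge40R\sqrt{\operatorname{tr}C}/\epsilon$. ∎

For example, consider the empirical risk $f(x)=\frac1P\sum_{i=1}^P\ell_i(\langle v_i,x\rangle)$, where each $\ell_i$ is convex and $1$-Lipschitz. A difference of subgradients has the form $\frac1P\sum_i\beta_iv_i$ with $|\beta_i|\le2$. By Cauchy–Schwarz, $C=\frac4P\sum_iv_iv_i^\top$ controls $f$.

If $\|v_i\|\le1$, then $\operatorname{tr}C\le4$, and the nonsmooth term costs $\mathcal O(R/\epsilon)$ calls, whatever the values of $n$ and $P$. This covers the hinge loss and least absolute deviations. Smoothing [23] also attains the order $\epsilon^{-1}$, but it uses the explicit representation of $f$.

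### 4.3. Quadratic growth

**Corollary 4.3.** *In the setting of Theorem 1.1, let $C$ control $f$. Suppose that $h(x)-h^*\ge\frac\mu2\operatorname{dist}(x,\arg\min h)^2$ for all $x$, and that $h(x_0)-h^*\le2^J\epsilon$ for an integer $J\ge1$. Given $J$, $\mu$, $L$, $D$, $m$ and $\operatorname{tr}C$, restarted ESB returns an $\epsilon$-optimal point within*
$$\mathcal O\Big(J\big(1+\sqrt{L/\mu}\big)+\min\Big\{Jm\ln\Big(1+\frac{D^2}{m\mu\epsilon}\Big),\ \sqrt{\frac{\operatorname{tr}C}{\mu\epsilon}}\Big\}\Big)$$
*oracle calls.*

*Proof.* A point with gap at most $2\epsilon'$ lies within distance $R=\sqrt{4\epsilon'/\mu}$ of a minimizer. Run Algorithm 3.1 with this radius for $\epsilon'=2^{J-1}\epsilon,\dots,2\epsilon,\epsilon$, starting each run at the previous output. Choose $N$ as in Section 4.1 or Corollary 4.2, whichever is smaller, and sum the costs. ∎

## 5. Discussion and conclusions

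### 5.1. Complexity lower bounds

We now prove part 2 of Theorem 1.1. At least one call is always needed, so it suffices to treat the other two terms of $\mathcal C$ separately.

Take $f=0$. For every deterministic method and every $k<n$, there is an $L$-smooth convex function, with a minimizer within distance $R$ of $x_0$, on which the error after $k$ calls is $\Omega(LR^2/(k+1)^2)$ [11, 24]. Under the assumption on $n$, this gives the lower bound $\Omega(\sqrt{LR^2/\epsilon})$.

Now take $g=0$, and put $t=D^2R^2/\epsilon^2$. If $t<1024$, the last term of $\mathcal C$ is at most $1024$. Otherwise, let
$$\ell=\min\{m,\lfloor t/1024\rfloor\},\qquad J=\lfloor\log_{256}(t/(4\ell))\rfloor\ge1.$$
By Lemma A.1, more than $\ell J$ calls are needed. If $\ell=m$, then $\ell J=\Omega(m\ln(1+t/m))$. If $\ell<m$, then $\ell J\ge t/2048\ge m\ln(1+t/m)/2048$. ∎

In each hard instance one summand is zero. The lower bound therefore also applies to the total number of calls to separate first-order oracles for $f$ and $g$.

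It also shows that Corollary 4.2 is sharp in high dimension for the class with $\operatorname{tr}C\le M^2$. For $MR\ge\epsilon$, take $m=\lceil MR/\epsilon\rceil$ and $D=M/\sqrt m$.

### 5.2. Best known convergence rates

Compared with [1], Theorem 1.1 lowers the exponent of $1/\epsilon$ from $8/9$ to $1/2$ and removes the pyramidal width. It also replaces exact minimization involving $g$ by the classical oracle for $h$. Moreover, the leading term as $\epsilon\to0$ does not depend on $f$ at all.

Compared with [8, 9] on problem (1.1), Corollary 4.3 replaces the factor $|\mathcal V|\sqrt{L/\mu}$ by $\sqrt{L/\mu}+m\log\epsilon^{-1}$. The extra logarithm comes from restarting, and we do not claim that it is necessary. The bound of [8, 9] can still be smaller when there are few pieces and $\epsilon$ is very small.

### Conclusions

The oracle complexity of smooth plus piecewise linear minimization is, up to a constant, the sum of the complexities of the two parts. This remains true when the decomposition is hidden. A bundle method attains it by keeping its cuts and its metric throughout the run.

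These results concern oracle calls. Our constants are not optimized, and the subproblems of ESB are more expensive than those of PBM. It remains open whether a bundle method with quadratic subproblems can attain the same additive bound.

## Appendix A. A piecewise linear resisting oracle

The following is a version of the construction of Nemirovski and Yudin [11].

**Lemma A.1.** *Let $1\le\ell\le n$ and $J\ge1$ be integers with $4\ell\cdot256^J\le D^2R^2/\epsilon^2$. For every deterministic method there is a function $f$ of the form (1.2) for which none of the first $\ell J$ queries is $\epsilon$-optimal. This function depends on $\ell$ coordinates, its slopes have diameter at most $D$, and it has a minimizer within distance $R$ of $x_0$.*

*Proof.* Assume that $x_0=0$. For sign vectors $\varsigma^1,\dots,\varsigma^J\in\{\pm1\}^\ell$, put $c^0=0$ and $c^j=c^{j-1}-4^{-j}\varsigma^j$. Define
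$$\varphi_j(u)=4^{-j}\big(\|u-c^j\|_\infty-\tfrac124^{-j}\big),\qquad\varphi=\max_j\varphi_j,\qquad f(x)=\frac{DR}{\sqrt\ell}\,\varphi\Big(\frac{\sqrt\ell}R(x_1,\dots,x_\ell)\Big).$$
The slopes of $f$ have norm at most $D/4$.

For $j'>j\ge0$ we have $\|c^{j'}-c^j\|_\infty\le4^{-j}/3$. Hence $\varphi_j(c^J)\le-16^{-j}/6\le-16^{-J}/2$ for $1\le j<J$. Also $\varphi_J(c^J)=\min\varphi_J=-16^{-J}/2$. So $c^J$ minimizes $\varphi$. It follows that $f$ has a minimizer of norm at most $R/3$ and that $\min f\le-\epsilon$.

Divide the queries into $J$ rounds of length $\ell$. At a rescaled query $u$ in round $j$, consider the coordinates whose sign $\varsigma_i^j$ is not yet fixed. Choose one that maximizes $|u_i-c_i^{j-1}|$. Fix $\varsigma^j_i$ to be the sign of $u_i-c_i^{j-1}$, taking $+1$ at zero.

Then $\varrho:=\|u-c^j\|_\infty$ is attained at a coordinate that is already fixed, whatever the later choices, and $\varrho\ge4^{-j}$. For every $j'>j$,
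$$\varphi_{j'}(u)\le4^{-j-1}(\varrho+4^{-j}/3)\le4^{-j}\varrho/3<4^{-j}\varrho/2\le\varphi_j(u).$$
The signs fixed so far therefore determine $\varphi(u)$ and an active linear piece, and the oracle answers with these. Finally, $\varphi(u)>0$, so the query is not $\epsilon$-optimal. ∎
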